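# Approximate Solutions of Monotone Inverse Variational Inequalities: A Volume Gap between Even and Odd Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the inverse variational inequality given by a closed convex set $\Omega\subset R^P$ and a continuous monotone map $f:R^P\to R^P$, and let

$$T(\epsilon)=\{x\in R^P: f(x)\in\Omega,\ \langle f(x)-y,x\rangle\le\epsilon,\ \forall y\in\Omega\}$$

be its set of $\epsilon$-solutions. We ask how large this set can be. With $\omega_P$ the volume of the unit ball, we prove that

$$\int_{T(\epsilon)}\sqrt{\det Df(x)}\,dx\le c_P\,\omega_P\,\epsilon^{P/2},$$

and that the best constant $c_P$ depends on the parity of $P$. For even $P$ it equals $1$, and we determine all extremal problems. For every odd $P$ it lies between $0.643$ and $0.961$, so the gap does not close as $P\to\infty$. For affine maps in odd dimensions we improve $0.961$ to $1/\sqrt2$. The bound with the constant $c_P$ also holds for classical monotone variational inequalities.

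*Keywords:* Inverse variational inequality, well-posedness, approximating solution set, monotone map, Blaschke–Santaló inequality, hairy ball theorem

*2020 Mathematics Subject Classification:* 49J40, 49K40, 47H05, 52A40

## 1. Introduction and Preliminaries

In this paper $\Omega\subset R^P$ is nonempty, closed and convex, $f:R^P\to R^P$ is continuous and monotone, and $\epsilon>0$. The inverse variational inequality $IVI(\Omega,f)$ asks for a point $x$ with

$$f(x)\in\Omega,\qquad \langle y-f(x),x\rangle\ge0,\quad\forall y\in\Omega.$$

Hu and Fang [7] studied its well-posedness through the sets $T(\epsilon)$ defined above. They showed that the problem is well-posed exactly when these sets are nonempty and their diameters tend to zero, and that for monotone $f$ this happens exactly when there is a unique solution. Their theorem gives no rate, and none is possible (Example 1.1).

Rates have been obtained under additional hypotheses. Aussel, Gupta and Mehra [2] derived error bounds for inverse quasi-variational inequalities from strong monotonicity assumptions. Dinh and Pham [4] obtained error bounds for classical variational inequalities with polynomial data. Closer in spirit to this paper, Freund [6] found a reciprocal relation between the sizes of primal and dual level sets in conic optimization.

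On the geometric side, Kim, McCann and Warren [8] measured graphs of optimal transport maps by a pseudo-Riemannian volume. Chen, Li, Xi and Xu [3] used an estimate for such volumes to prove an inequality of Blaschke–Santaló type. For the graph of a monotone map, that volume involves only the symmetric part of $Df$, and so it vanishes on the extremal problems found below.

We ask whether the *volume* of $T(\epsilon)$ obeys a rate common to all monotone problems. Since a constant map can make every point a solution, the volume has to be weighted. We use

$$V(\epsilon)=\int_{T(\epsilon)}\sqrt{\det Df(x)}\,dx,\qquad c_P=\sup\frac{V(\epsilon)}{\omega_P\,\epsilon^{P/2}},$$

where the supremum is over all $\Omega$, $f$ and $\epsilon$ in dimension $P$. The weight treats $x$ and $f(x)$ symmetrically. It also makes $V$ invariant under the changes of coordinates $(\Omega,f)\mapsto(L^T\Omega,L^T\circ f\circ L)$, with $L$ an invertible matrix. If $\det Df\ge1$ almost everywhere, then $V(\epsilon)$ dominates the Lebesgue measure of $T(\epsilon)$.

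We prove that

$$c_P=1\quad(P\text{ even}),\qquad\qquad 0.643<c_P<0.961\quad(P\text{ odd}).$$

The bound $c_P\le1$ follows quickly from the Blaschke–Santaló inequality, and equality forces $f$ to be affine on $T(\epsilon)$ with an invertible skew-symmetric linear part (Section 2). No such matrix exists in odd dimensions. Our main result, Theorem 3.1, shows that this obstruction costs a fixed fraction of the volume, however large the dimension and however nonlinear the map. Section 4 gives a stronger inequality for affine maps. Section 5 treats classical variational inequalities and the $\alpha$-approximating sets of [7]. We do not determine the exact value of $c_P$ for odd $P\ge3$.

**Example 1.1.** Let $g:[-1,1]\to R$ be continuous, convex and even, with $g(0)=g'(0)=0$ and $g>0$ elsewhere. Put $\Omega=\{y\in R^2:|y_1|\le1,\ y_2\ge g(y_1)\}$ and $f(x)=(x_2,-x_1)$, so that $\det Df=1$. A solution satisfies $\langle y,x\rangle\ge0$ on $\Omega$, so $x_1=0$, and then $f(x)\in\Omega$ gives $x=0$. Thus $0$ is the unique solution and the problem is well-posed. But $(-g(t),t)\in T(g(t))$ for $0<t\le1$. Hence $\operatorname{diam}T(\epsilon)$ can tend to zero arbitrarily slowly.

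We write $|A|$ for Lebesgue measure, with the convention $0\cdot\infty=0$. For a convex body $D$ with $0$ in its interior, $D^\circ$ is its polar and $\|\cdot\|_D$ is its gauge. We use the following classical results (see [13]).

- *Brunn–Minkowski.* A convex body $B$ satisfies $|B|\le|\frac12(B-B)|$, with equality only if $B$ has a center of symmetry.
- *Prékopa–Leindler.* If $u,v,w\ge0$ are integrable and $w(\frac{y+z}2)\ge\sqrt{u(y)v(z)}$ for all $y,z$, then $(\int w)^2\ge\int u\int v$.
- *Blaschke–Santaló.* Every convex body $C$ has an interior point $s$, its Santaló point, with $|C|\,|(C-s)^\circ|\le\omega_P^2$. If $C=-C$, then $s=0$, and equality holds exactly for ellipsoids.

We also need the identity

$$\int_0^r\frac{t^{P-1}\,dt}{(1-\beta t)^{P+1}}=\frac1P\Big(\frac r{1-\beta r}\Big)^P\qquad(r>0,\ \beta r<1).\tag{1}$$

Let $\ell$ be continuous and positively homogeneous of degree one, with $1+\ell>0$ on $D$. In polar coordinates, (1) gives

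$$\big|\{w:\|w\|_D+\ell(w)\le1\}\big|=\int_D(1+\ell(z))^{-(P+1)}\,dz.\tag{2}$$

For linear $\ell$ this is a standard formula (see [11]).

A monotone map is differentiable almost everywhere (see [1]). The eigenvalues of $Df$ have nonnegative real parts, so $\det Df\ge0$. We put $\det Df=0$ where $Df$ does not exist.

**Lemma 1.2.** *For every closed set $A$ and every Borel function $v\ge0$,*

$$\int_Av(f(x))\det Df(x)\,dx\le\int_{f(A)}v(y)\,dy.$$

**Proof.** Since $f$ is maximal monotone, its fibers are convex. Hence $f(x)=f(x')$ implies $Df(x)(x'-x)=0$ whenever $Df(x)$ exists. So $f$ is injective on $A\cap\{\det Df>0\}$. The area formula applies on this set of points of differentiability [5, 3.1.8 and 3.2.5] and gives the claim. □

Replacing $(\Omega,f)$ by $(\Omega/\epsilon,f/\epsilon)$ reduces the estimates of Sections 2–4 to the case $\epsilon=1$. In their proofs we take $\epsilon=1$ and write $T=T(1)$ and $V=V(1)$. The set $T$ is closed, and it does not change when the same vector is added to $f$ and to $\Omega$.

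## 2. The Volume Bound and Its Extremal Problems

In this section we show that $T$ and $f(T)$ are related by polarity, and we settle the even-dimensional case. Put

$$B=\overline{\operatorname{conv}}\,f(T),\qquad K=\tfrac12(B-B).$$

**Lemma 2.1.** *Suppose that $|T|>0$ and $|f(T)|>0$. Then $T$ is compact, $B$ is a convex body, $T\subset K^\circ$, and*

$$|\langle x,f(x)-y\rangle|\le1,\quad\forall x\in T,\ \forall y\in B.\tag{3}$$

**Proof.** For $x,x'\in T$, the definition of $T$ and monotonicity give

$$1\ge\langle x,f(x)-f(x')\rangle\ge\langle x',f(x)-f(x')\rangle\ge-1.$$

This proves (3). Consequently $\langle x,y-y'\rangle\le2$ for $y,y'\in B$, that is, $T\subset K^\circ$. Since $B$ has interior points, $K^\circ$ is bounded. So $T$ is compact, and hence so is $B$. □

**Theorem 2.2.** *For every $P$,*

$$V(\epsilon)^2\le|T(\epsilon)|\,|f(T(\epsilon))|\le\omega_P^2\,\epsilon^P.\tag{4}$$

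*Moreover, the following are equivalent:*

(i) $V(\epsilon)=\omega_P\epsilon^{P/2}$;

(ii) $|T(\epsilon)|\,|f(T(\epsilon))|=\omega_P^2\epsilon^P$;

(iii) *there are a vector $b$, an ellipsoid $G$ centered at $0$, and a skew-symmetric matrix $J$ with $J(\epsilon G^\circ)=G$, such that $\Omega=b+G$ and $f(x)=b+Jx$ on $\epsilon G^\circ$.*

*Such problems exist if and only if $P$ is even. In particular, $c_P=1$ for even $P$.*

**Proof.** If $T$ or $f(T)$ is a null set, then $V=0$, by Lemma 1.2 in the second case. Otherwise, the Cauchy–Schwarz inequality and Lemma 1.2 give the first inequality in (4). The second follows from

$$|T|\,|f(T)|\le|K^\circ|\,|B|\le|K^\circ|\,|K|\le\omega_P^2.\tag{5}$$

By (4), (i) implies (ii). Assume (ii). Then equality holds throughout (5). Since $T$ and $f(T)$ are compact, we get $T=K^\circ$ and $f(T)=B=b+K$ for some $b$, and $K$ is an ellipsoid. We may assume that $b=0$.

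For $x\in\partial K^\circ$, the function $\langle x,\cdot\rangle$ takes both values $\pm1$ on $K$. So (3) forces $\langle x,f(x)\rangle=0$. The definition of $T$ now gives $-\langle x,y\rangle\le1$ for all $x\in\partial K^\circ$ and $y\in\Omega$. Thus $\Omega\subset K$, and therefore $\Omega=K$.

On $\partial K^\circ$, monotonicity reads

$$\langle x,f(x')\rangle+\langle x',f(x)\rangle\le0.$$

The left-hand sides for the four pairs $(\pm x,\pm x')$ add up to zero, so each of them vanishes. Letting $x'$ run through a basis, we see that $f$ agrees on $\partial K^\circ$ with a linear map $J$, which is skew-symmetric.

If $x$ is interior to $K^\circ$, then $\langle f(x)-Jx,x-x'\rangle\ge0$ for all $x'\in\partial K^\circ$. Hence $f(x)=Jx$ there too. Finally $JK^\circ=f(T)=K$, which proves (iii).

If (iii) holds, then $\epsilon G^\circ\subset T(\epsilon)$. Therefore

$$V(\epsilon)^2\ge|\epsilon G^\circ|^2\det J=|\epsilon G^\circ|\,|G|=\omega_P^2\epsilon^P,$$

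and (i) follows.

The matrix in (iii) is skew-symmetric and invertible, so $P$ is even. Conversely, for even $P$ take a skew-symmetric orthogonal matrix $J$ and the ball $G$ of radius $\sqrt\epsilon$. □

## 3. The Gap in Odd Dimensions

In this section we prove the main result.

**Theorem 3.1.** *Let $P$ be odd, let $\Omega\subset R^P$ be nonempty, closed and convex, and let $f:R^P\to R^P$ be continuous and monotone. Then*

$$V(\epsilon)\le\Big(\frac23\Big)^{1/(2+3e)}\omega_P\,\epsilon^{P/2}<0.961\,\omega_P\,\epsilon^{P/2}.$$

The proof has three steps. If $V$ is close to $\omega_P$, then the monotonicity inequality for $f$ is nearly an equality on average. In odd dimensions this makes $T$ and $f(T)$ thin, on average, in a pair of dual directions. Such thinness allows us to enlarge $T$ at little cost to its polar, which is incompatible with the Blaschke–Santaló inequality.

We may assume that $V>0$, so Lemma 2.1 applies. Let $X$ be a random point of $T$ with density $V^{-1}\sqrt{\det Df}$, and put $Y=f(X)$. Both are bounded, and both have absolutely continuous laws, $Y$ by Lemma 1.2.

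For positive continuous functions $u$ on $T$ and $v$ on $B$, Jensen's inequality, the Cauchy–Schwarz inequality and Lemma 1.2 give

$$V^2\exp\big(\mathbf E\log u(X)+\mathbf E\log v(Y)\big)\le\Big(V\,\mathbf E\sqrt{u(X)v(Y)}\Big)^2\le\int_Tu\int_Bv.\tag{6}$$

With $(X',Y')$ an independent copy of $(X,Y)$, define

$$h=\tfrac12\,\mathbf E\langle X-X',Y-Y'\rangle\ge0.$$

**Lemma 3.2.** *For every $P$, we have $V^2\le\omega_P^2\,e^{-(P+1)h}$.*

**Proof.** Translate $f$ and $\Omega$ so that $\mathbf EY=0$. Since the law of $Y$ is absolutely continuous, $0$ is interior to $B$. Put $q(x)=\langle x,f(x)\rangle$, so that $h=\mathbf Eq(X)$. Put also $C=(-B)^\circ$. By (3),

$$\|x\|_C+q(x)\le1,\quad\forall x\in T.\tag{7}$$

In particular $q<1$ on $T$. Let $u=(1-q)^{-(P+1)}$. We claim that $\int_Tu\le|C|$.

Let $\xi$ be a unit vector whose ray meets $T\setminus\{0\}$. Put $r=\max\{t:t\xi\in T\}$ and $\beta=\langle\xi,f(r\xi)\rangle$. Monotonicity gives $q(t\xi)\le\beta t$ for $0\le t\le r$, and (7) gives $1-\beta r\ge r\|\xi\|_C>0$. Hence, by (1),

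$$\int_{\{t>0:\,t\xi\in T\}}u(t\xi)\,t^{P-1}dt\le\frac1P\Big(\frac r{1-\beta r}\Big)^P\le\frac1{P\,\|\xi\|_C^P}.$$

Integration over the unit sphere proves the claim.

Next we use the Santaló point together with a zero mean, as in Lutwak [10] and Lehec [9]. Let $s$ be the Santaló point of $C$, and put $v(y)=(1+\langle s,y\rangle)^{-(P+1)}$ on $B$. Since $(C-s)^\circ=\{w:\|w\|_{-B}-\langle s,w\rangle\le1\}$, formula (2) gives $\int_Bv=|(C-s)^\circ|$. So the right-hand side of (6) is at most $\omega_P^2$.

On the other hand, $\log(1+t)\le t$ gives

$$\mathbf E\log u(X)\ge(P+1)h,\qquad\mathbf E\log v(Y)\ge-(P+1)\langle s,\mathbf EY\rangle=0.$$

The lemma follows from (6). □

The next lemma is the only step that uses parity.

**Lemma 3.3.** *Let $P$ be odd. There are vectors $\theta,\eta$ with $\langle\theta,\eta\rangle=1$ and numbers $m,m'$ such that*

$$\mathbf E|\langle\theta,X\rangle-m|\cdot\mathbf E|\langle\eta,Y\rangle-m'|\le3h.$$

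**Proof.** Let $g=g(X)$ and $k=k(X)$ have mean zero and absolute value at most $1$. Multiply the nonnegative random variable $\langle X-X',Y-Y'\rangle$ by $g(X)k(X')$ and take expectations. The terms $\langle X,Y\rangle$ and $\langle X',Y'\rangle$ contribute nothing, and we obtain

$$\big|\langle\mathbf E(gX),\mathbf E(kY)\rangle+\langle\mathbf E(kX),\mathbf E(gY)\rangle\big|\le2h.\tag{8}$$

For a unit vector $\theta$, let $m_\theta$ be a median of $\langle\theta,X\rangle$, and put

$$g_\theta=\operatorname{sign}(\langle\theta,X\rangle-m_\theta).$$

The law of $\langle\theta,X\rangle$ has no atoms. So $\mathbf Eg_\theta=0$, and different medians give the same $g_\theta$ almost surely.

Suppose that $\theta_n\to\theta$. The medians $m_{\theta_n}$ are bounded. Along any subsequence on which they converge, say to $m$, we have $g_{\theta_n}\to\operatorname{sign}(\langle\theta,X\rangle-m)$ almost surely. This limit has mean zero, so it is $g_\theta$. Thus $\theta\mapsto\mathbf E(g_\theta Y)$ is continuous on the unit sphere.

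The sphere has even dimension. By the hairy ball theorem [12], the tangential part of this vector field vanishes somewhere (for $P=1$ this is trivial). So there are a unit vector $\theta$ and $\lambda\in R$ with

$$\mathbf E(g_\theta Y)=\lambda\theta.$$

Put $g=g_\theta$, $m=m_\theta$ and $z=\mathbf E(gX)$. Then

$$a:=\langle\theta,z\rangle=\mathbf E|\langle\theta,X\rangle-m|>0.$$

Taking $k=g$ in (8) gives $|\lambda|a\le h$.

Now let $t$ be a median of $\langle z,Y\rangle$, and take $k=\operatorname{sign}(\langle z,Y\rangle-t)$. Since $z\ne0$ and the law of $Y$ is absolutely continuous, $\mathbf Ek=0$. Hence

$$|\langle\theta,\mathbf E(kX)\rangle|=\big|\mathbf E\big(k\,(\langle\theta,X\rangle-m)\big)\big|\le a.$$

A second application of (8) yields

$$\mathbf E|\langle z,Y\rangle-t|=\langle z,\mathbf E(kY)\rangle\le2h+|\lambda|a\le3h.$$

It remains to put $\eta=z/a$ and $m'=t/a$. □

**Lemma 3.4.** *Let $\langle\theta,\eta\rangle=1$ and $m,m'\in R$. Put $a=\mathbf E|\langle\theta,X\rangle-m|$ and $a'=\mathbf E|\langle\eta,Y\rangle-m'|$. Then, for every $P$,*

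$$V^2\le\tfrac23\,\omega_P^2\exp\big(\tfrac e2(P+1)\,aa'\big).$$

**Proof.** Note that $a>0$. Put $c=ea/2$, and define

$$\psi(t)=c\,\operatorname{sign}(t)\,(1-e^{-|t|/a}),\qquad\Phi(x)=x+\psi(\langle\theta,x\rangle-m)\,\eta.$$

The function $\psi$ is increasing and of class $C^1$, and $|\psi|\le c$. Since $\langle\theta,\Phi(x)\rangle$ is a strictly increasing function of $\langle\theta,x\rangle$, the map $\Phi$ is injective. Its Jacobian is

$$u(x)=1+\tfrac e2\exp\big(-|\langle\theta,x\rangle-m|/a\big).$$

The function $t\mapsto\log(1+\frac e2e^{-t})$ is convex, so Jensen's inequality gives

$$\mathbf E\log u(X)\ge\log\tfrac32.\tag{9}$$

Consider the symmetric convex body

$$L=\{w:\|w\|_K+c|\langle\eta,w\rangle|\le1\}.$$

From $T\subset K^\circ$ and $|\psi|\le c$ we get $\Phi(T)\subset L^\circ$. Hence

$$\int_Tu=|\Phi(T)|\le|L^\circ|.\tag{10}$$

Put $\gamma=(P+1)c$ and $v(y)=\exp(-\gamma|\langle\eta,y\rangle-m'|)$. If $y,y'\in B$, then $w=\frac12(y-y')$ belongs to $K$, and $e^{-\gamma|\langle\eta,w\rangle|}\ge\sqrt{v(y)v(y')}$. Apply the Prékopa–Leindler inequality to $v\mathbf 1_B$ and its reflection in the origin. Together with (2), this gives

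$$\int_Bv\le\int_Ke^{-\gamma|\langle\eta,w\rangle|}\,dw\le\int_K(1+c|\langle\eta,w\rangle|)^{-(P+1)}dw=|L|.\tag{11}$$

Finally, $\mathbf E\log v(Y)=-\gamma a'$. Substituting this and (9)–(11) into (6), we obtain

$$\tfrac32V^2e^{-\gamma a'}\le|L^\circ|\,|L|\le\omega_P^2.\qquad\square$$

**Proof of Theorem 3.1.** Put $W=V^2/\omega_P^2$. Lemmas 3.3 and 3.4, followed by Lemma 3.2, give

$$W\le\tfrac23\exp\big(\tfrac{3e}2(P+1)h\big)\le\tfrac23\,W^{-3e/2}.$$

Therefore $(V/\omega_P)^{2+3e}\le\frac23$. □

The next example shows that the loss in odd dimensions is no more than a constant factor.

**Example 3.5.** Let $P$ be odd and write $x=(x',t)\in R^{P-1}\times R$. Let $J$ be a skew-symmetric orthogonal matrix on $R^{P-1}$, and put $\lambda=1+\sqrt2$, so that $\lambda^2=1+2\lambda$. Let $\Omega$ be the closed unit ball and $f(x)=(Jx',\lambda t)$.

If $f(x)\in\Omega$, then $\|x\|^2\le1-2\lambda t^2$, and so $\|x\|\le1-\lambda t^2$. Hence

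$$\sup_{y\in\Omega}\langle f(x)-y,x\rangle=\lambda t^2+\|x\|\le1.$$

Thus $T(1)=f^{-1}(\Omega)$ and $V(1)=\omega_P/\sqrt\lambda$. Consequently $c_P\ge(\sqrt2-1)^{1/2}>0.643$.

A dilation of the coordinates makes $\det Df=1$ in Example 3.5 without changing $V$. The even-dimensional example in the proof of Theorem 2.2 already has this property. So we obtain a statement about unweighted volume.

**Corollary 3.6.** *Over all closed convex sets $\Omega$ and all continuous monotone maps $f$ with $\det Df\ge1$ almost everywhere, the supremum of $|T(\epsilon)|/(\omega_P\epsilon^{P/2})$ equals $1$ if $P$ is even. It lies between $0.643$ and $0.961$ if $P$ is odd.*

## 4. Affine Problems

In this section we show that for affine maps the symmetric part of the derivative may be counted twice.

**Theorem 4.1.** *Let $f(x)=Mx+b$, where $S=\frac12(M+M^T)$ is positive semidefinite. Then*

$$|T(\epsilon)|^2\det(M+S)\le\omega_P^2\,\epsilon^P.\tag{12}$$

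*If, in addition, $P$ is odd, then $V(\epsilon)\le\omega_P\epsilon^{P/2}/\sqrt2$.*

**Proof.** Put $N=M+S$. To prove (12), we may assume that $|T|>0$ and $\det N>0$. If $Mx=0$, then $\langle Sx,x\rangle=0$, so $Sx=0$ and $Nx=0$. Hence $M$ is invertible, and $T$ is compact by Lemma 2.1. The constraints defining $T$ are convex, so $T$ is a convex body.

Let $x_0$ be the centroid of $T$, and put $D=T-x_0$. For $z,z'\in D$ we have

$$\langle M(z-z'),z+x_0\rangle\le1,\qquad-\langle Sz',z\rangle\le\tfrac12\langle Sz,z\rangle+\tfrac12\langle Sz',z'\rangle.$$

Put $\varphi(z)=\frac12\langle Sz,z\rangle+\langle Mz,x_0\rangle$. Adding the two inequalities gives

$$-\langle Nz',z\rangle\le1+\varphi(z')-\varphi(z)\le e^{\varphi(z')-\varphi(z)}.\tag{13}$$

Let $Z$ be the radial projection onto $\partial D$ of a uniformly distributed point of $D$. Then $\mathbf EZ=0$, because $D$ has centroid $0$. For every positive continuous function $\rho$ on $\partial D$, polar coordinates give

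$$|\{tz:z\in\partial D,\ 0\le t\le\rho(z)\}|=|D|\,\mathbf E\rho(Z)^P.\tag{14}$$

Put $C=\operatorname{conv}\{e^{\varphi(z)}z:z\in\partial D\}$ and $\mu=\mathbf Ee^{\varphi(Z)}$. By (14) and Jensen's inequality, $|C|\ge|D|\mu^P$.

Let $s$ be the Santaló point of $C$. By (13), every $z'\in\partial D$ satisfies

$$0<\max_{p\in C}\langle p-s,-Nz'\rangle\le w(z'):=e^{\varphi(z')}+\langle s,Nz'\rangle.$$

So $-Nz'/w(z')\in(C-s)^\circ$. Since $\mathbf Ew(Z)=\mu$, formula (14) and Jensen's inequality give

$$|(C-s)^\circ|\ge\det N\cdot|D|\,\mathbf Ew(Z)^{-P}\ge\det N\cdot|D|\,\mu^{-P}.$$

Multiplying the two volume estimates and applying the Blaschke–Santaló inequality proves (12).

Now let $P$ be odd, and put $A=M-S$. If $S$ is positive definite, the skew-symmetric matrix $S^{-1/2}AS^{-1/2}$ has eigenvalues $0$ and $\pm i\beta_j$, $1\le j\le(P-1)/2$. Therefore

$$\det(A+tS)=t\det S\prod_j(t^2+\beta_j^2),$$

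and so $\det(A+2S)\ge2\det(A+S)$. By continuity this also holds for semidefinite $S$. Since $V^2=|T|^2\det M$, the last assertion follows from (12). □

**Remark 4.2.** Equality holds in (12) for the skew-symmetric problems of Theorem 2.2. It also holds for $f(x)=x$ and $\Omega$ the ball of radius $\sqrt{\epsilon/2}$ about $0$, where $T(\epsilon)=\Omega$. Taking $P=1$ in this example shows that $1/\sqrt2$ is the smallest constant valid for affine maps in all odd dimensions at once. By Example 3.5, the best affine constant in each odd dimension lies between $0.643$ and $0.708$. We do not know whether the constant $1/\sqrt2$ is valid for nonlinear maps, or whether the product $|T(\epsilon)|\,|f(T(\epsilon))|$ in (4) also has a gap that is uniform over odd $P$.

## 5. Links with Classical Variational Inequalities and α-Approximate Solutions

In this section we transfer the estimates to two related families of sets. We begin with the classical variational inequality.

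**Theorem 5.1.** *Let $Q\subset R^P$ be nonempty, closed and convex, and let $F:R^P\to R^P$ be continuous and monotone. Put*

$$U(\epsilon)=\{u\in Q:\langle F(u),u-v\rangle\le\epsilon,\ \forall v\in Q\}.$$

*Then*

$$\int_{U(\epsilon)}\sqrt{\det DF(u)}\,du\le c_P\,\omega_P\,\epsilon^{P/2}.$$

**Proof.** Let $A\subset U(\epsilon)$ be nonempty and compact. Put $r=\max_{u\in A}\|u\|$ and $\Omega=\operatorname{conv}A$. For $\delta>0$, Minty's theorem (see [1]) shows that $F_\delta=F+\delta I$ is a bijection of $R^P$ with a Lipschitz monotone inverse $f$. If $u\in A$, $x=F_\delta(u)$ and $y\in\Omega$, then

$$\langle f(x)-y,x\rangle=\langle u-y,F(u)+\delta u\rangle\le\epsilon+2\delta r^2.$$

Thus $F_\delta(A)\subset T(\epsilon+2\delta r^2)$ for $IVI(\Omega,f)$.

Wherever $DF(u)$ exists, we have $Df(F_\delta(u))=DF_\delta(u)^{-1}$. Lemma 1.2, applied to the map $F_\delta$ and the function $\sqrt{\det Df}$, gives

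$$\int_A\sqrt{\det DF_\delta}\le\int_{F_\delta(A)}\sqrt{\det Df}\le c_P\,\omega_P\,(\epsilon+2\delta r^2)^{P/2}.$$

Let $\delta\to0$ and use Fatou's lemma. Then exhaust the closed set $U(\epsilon)$ by compact subsets. □

For $\alpha>0$, Hu and Fang [7] also consider the sets

$$T_\alpha(\epsilon)=\{x:f(x)\in\Omega,\ \langle f(x)-y,x\rangle\le\tfrac\alpha2\|f(x)-y\|^2+\epsilon,\ \forall y\in\Omega\}.$$

For these sets the size of $\Omega$ necessarily enters the estimate.

**Theorem 5.2.** *Let $\alpha>0$, and let $\Omega$ have diameter $d\in(0,\infty)$. Then*

$$\int_{T_\alpha(\epsilon)}\sqrt{\det Df}\le c_P\,\omega_P\,\big(\epsilon+d\sqrt{2\alpha\epsilon}\big)^{P/2}.$$

*For all positive $\alpha$, $\epsilon$ and $d$, there is such a problem for which the integral equals $\omega_P(\frac d2\sqrt{2\alpha\epsilon})^{P/2}$.*

**Proof.** Let $x\in T_\alpha(\epsilon)$, $y\in\Omega$ and $0<t\le1$. As in [7, Lemma 1.6], test the defining inequality at $f(x)+t(y-f(x))$. This gives

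$$\langle f(x)-y,x\rangle\le\epsilon/t+\alpha td^2/2.$$

The choice $t=\min\{1,d^{-1}\sqrt{2\epsilon/\alpha}\}$ shows that $T_\alpha(\epsilon)\subset T(\epsilon+d\sqrt{2\alpha\epsilon})$, which proves the estimate.

For the last assertion put $r=\sqrt{2\alpha\epsilon}$, let $\Omega$ be the ball of radius $d/2$ about $0$, and let $f(x)=\frac d{2r}x$. Since $\langle z,x\rangle\le\frac\alpha2\|z\|^2+\frac1{2\alpha}\|x\|^2$ for all $z$, the set $T_\alpha(\epsilon)$ is the ball of radius $r$. The integral is therefore $\omega_P(dr/2)^{P/2}$. □
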